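# DelHash: Derandomizing Deletion Smoothing with a One-Time Random Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized deletion certifies black-box text classifiers under edit distance, but the classifier it certifies is an average over exponentially many subsequences and has to be estimated. For Hamming distance, a short fixed list of masks replaces this average. We show that for edit distance, over large vocabularies, such a list must be exponentially long, and that reading the text removes the obstacle. Our main result is a polynomial-time keyed sampler for the deletion channel. Up to any inverse-polynomial error, it outputs a random deletion of its input at rate $p$, and it returns *the same string* on two texts at edit distance $d$ with probability at least $p^d/(2-p^d)$. For texts of length at most $n$, we draw a key once. With high probability it yields the radius of CERT-ED, up to an arbitrarily small loss in vote margin, simultaneously for every text and every base classifier. A second polynomial-time construction keeps a third of this radius and uses only $(1-p)^{-3}$ forward passes, up to polylogarithmic factors.

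## 1 Introduction

A few edits can change the decision of a text classifier. Randomized smoothing (Cohen et al., 2019) gives guarantees against such attacks without inspecting the model. For text, masking covers substitutions (Zeng et al., 2023), and random deletion covers all edit operations (Huang et al., 2023). CERT-ED (Huang et al., 2024) extends the deletion certificate to any number of classes.

These certificates describe an ideal classifier, while the deployed system is a Monte Carlo estimate of it. For Hamming, $\ell_1$ and fractional $\ell_p$ distances, Levine and Feizi (2021, 2022) removed this discrepancy. They construct a short list of noisy inputs, each with the right marginal distribution, of which a small perturbation changes only a few. The vote over this list can be computed exactly, and it is robust whatever the base classifier does.

Those constructions attach randomness to positions, and one insertion moves every later position. Letting the mask follow the tokens does not help. Move the first token of $(abc)^k$ to the end three times, which takes six edits and restores the text. If no surviving token changes its kept-or-deleted status along the way, the mask has period three. For long texts and independent deletions this almost never happens. So one of the six edits disturbs the mask with probability at least about $1/6$, however high the deletion rate. A sampler must be able to obtain the same string from different positions.

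We construct such a sampler. Let $p$ be the deletion rate, $q=1-p$, $n$ the maximum text length and $V$ the vocabulary size. With error parameters held constant, we prove the following.

- **A MinHash for the deletion channel.** DelHash samples deletions in polynomial time and agrees on texts at distance $d$ with probability at least $p^d/(2-p^d)$, both up to a small error (Theorem 1). General-purpose correlated sampling gives this guarantee in exponential time.
- **One key for all classifiers.** With high probability over a key drawn once, $O(n\log V)$ forward passes give the CERT-ED radius, up to a small loss in margin, for all texts and all base classifiers (Theorem 2). The classifier may be chosen after seeing the key.
- **Few forward passes.** With high probability over the key, a third of the radius is attainable in polynomial time with $q^{-3}\operatorname{polylog}(nV/q)$ passes (Theorem 3). In time $(nV)^{O(1/q)}$, the certificate of Theorem 2 is attainable for *every* key with $O(q^{-1}\log(nV))$ passes (Theorem 4).
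- **A lower bound for fixed masks.** If $V\ge n$, schemes that choose positions without reading the text need $2^{\Omega(qn)}$ passes for such guarantees (Theorem 5).

## 2 Edit distance robustness

Let $\Sigma$ be a vocabulary of size $V\ge2$, and let $\mathcal X$ be the set of texts with at most $n$ tokens, where $n\ge2$. We write $\operatorname{dist}$ for Levenshtein distance. All certificates concern texts in $\mathcal X$. Any two are joined by a shortest edit path inside $\mathcal X$, obtained by performing deletions first.

Fix a rational $p\in(0,1)$. Let $P_x$ be the distribution obtained by deleting each token of $x$ independently with probability $p$. Running times suppress a polynomial dependence on the bit length of $p$.

CERT-ED scores a class by the probability that a base classifier assigns it to $z\sim P_x$. When the top two scores differ by $g$, its radius is the integer part of

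$$r(g)=\log_p(1-g/2).$$

A *scheme* consists of a random key and a deterministic algorithm that maps the key and a text $x$ to a list $\Phi(x)$ of $m$ subsequences, called *views*. The base classifier votes once on each view. The prediction is the plurality class, and the *margin* $g$ is the difference between the two largest vote shares.

We ask two things of a scheme. The first concerns accuracy. A scheme is **$\eta$-faithful** if, for every fixed $x$, the law of $\Phi(x)$ over the key is within total variation $\eta$ of $P_x^{\otimes m}$. For a text and classifier chosen independently of the key, it then behaves like CERT-ED with $m$ Monte Carlo samples.

The second concerns robustness. The **overlap** $\operatorname{ov}(x,\bar x)$ is the size of the multiset intersection of $\Phi(x)$ and $\Phi(\bar x)$, divided by $m$. Each vote share moves by at most $1-\operatorname{ov}(x,\bar x)$. Hence, for every base classifier with margin $g$ at $x$,

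$$\operatorname{ov}(x,\bar x)>1-g/2\quad\Longrightarrow\quad x\text{ and }\bar x\text{ receive the same prediction}. \tag{1}$$

Overlap is also necessary for a guarantee that covers all classifiers. Suppose it is below $\theta$, and let the classifier accept exactly the strings that occur more often in $\Phi(x)$ than in $\Phi(\bar x)$. Its vote share falls from above $1-\theta$ to below $\theta$.

## 3 Certified robustness via keyed smoothing

We describe the sampler in Section 3.1 and derive certificates in Section 3.2. Proofs appear in Appendices A and B.

### 3.1 Consistent deletion sampling

Write $\varnothing$ for the empty string and $s_{>j}$ for the suffix of $s$ after position $j$. Conditioning on the first retained token gives

$$P_s(\varnothing)=p^{|s|},\qquad P_s(az)=\sum_{j:\,s_j=a}qp^{j-1}P_{s_{>j}}(z). \tag{2}$$

DelHash runs this recurrence with a large integer mass $M$ and rounds every entry. Let the $U_z$, for $z\in\Sigma^*$, be independent and uniform on $[0,1)$. Define

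$$
\begin{aligned}
B_s(\varnothing)&=Mp^{|s|},\\
B_s(az)&=\sum_{j:\,s_j=a}qp^{j-1}N_{s_{>j}}(z),\\
N_s(z)&=\lfloor B_s(z)+U_z\rfloor .
\end{aligned} \tag{3}
$$

The offset $U_z$ belongs to the *output string*. It is shared by all positions of all texts, so an edit cannot misalign it. Rounding is unbiased, which preserves the distribution. It is also monotone, which preserves the mass that two nearby texts have in common.

On input $x$, DelHash has three stages.

1. **Search.** Start with a queue containing $\varnothing$. In each step, remove a string $z$ and compute $N_s(z)$ for all suffixes $s$ of $x$. If any is positive, add $az$ to the queue for each distinct token $a\in\Sigma$ occurring in $x$.
2. **Pool.** Form the set $A_x=\{(z,i):1\le i\le N_x(z)\}$.
3. **Select.** Every pair $(z,i)$ has an independent uniform priority, again shared by all texts. Output the strings of the $m$ elements of $A_x$ with least priority, in order.

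If the search exceeds $2M(2n+1)^2$ steps, or if $|A_x|<m$, output $m$ empty strings. A key of polynomial length stands in for all offsets and priorities.

Let $\Delta_k(x,\bar x)$ be $k$ minus the size of the multiset intersection of the first $k$ views of $x$ and of $\bar x$.

**Theorem 1 (Pairwise guarantee).** *For every $m\ge1$ and $\eta\in(0,1)$, DelHash can be implemented with key length and running time $\operatorname{poly}(n,m,\log V,1/\eta)$ so that the following hold for all $x,\bar x\in\mathcal X$, with $d=\operatorname{dist}(x,\bar x)$.*

*(a) The scheme is $\eta$-faithful.*

*(b) The first views of $x$ and $\bar x$ are equal with probability at least $p^d/(2-p^d)-\eta$.*

*(c) For $1\le k\le m$ and $0<t\le1$,*

$$\Pr\big[\Delta_k(x,\bar x)>(1-p^d+\eta+t)m\big]\le3e^{-2t^2m}.$$

For one edit, (b) allows disagreement with probability about $2q$. Part (c) recovers the rate $q$ of CERT-ED, using the fact that a vote ignores the order of the views.

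### 3.2 DelHash: Certification for all base classifiers

**Theorem 2 (Levenshtein distance certificate).** *For $\varepsilon,\eta,\alpha\in(0,1)$, there is an $\eta$-faithful scheme with*

$$m=O\big(\varepsilon^{-2}(n\log V+\log(1/\alpha))\big)$$

*views and running time $\operatorname{poly}(m,1/\eta)$ for which the following holds with probability at least $1-\alpha$ over the key. For every base classifier and every $x\in\mathcal X$, if the margin at $x$ is $g$, then the prediction is unchanged on all $\bar x\in\mathcal X$ with*

$$\operatorname{dist}(x,\bar x)<r(g-2\varepsilon). \tag{4}$$

Here $\varepsilon$ plays the role of the width of CERT-ED's confidence bounds. The failure probability is paid once, and the key may be public.

The number of views in Theorem 2 reflects a union bound over all texts. To reduce it, we cut the text into pieces according to its content and sample each piece separately. Pieces may be long, but the piece around an edit usually has a short description. The union bound then ranges over these descriptions.

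**Theorem 3 (Few forward passes).** *Let $\eta,\alpha\in(0,1)$ and $L=\lceil\log_2(nV/(q\alpha))\rceil$. There is an $\eta$-faithful scheme with $m=O(q^{-3}L^5)$ views and running time $\operatorname{poly}(n,m,1/\eta)$ such that, with probability at least $1-\alpha$ over the key,*

$$\operatorname{ov}(x,\bar x)\ge1-2.1\,q\operatorname{dist}(x,\bar x)\qquad\text{for all }x,\bar x\in\mathcal X.$$

By (1), such a key certifies all distances below $g/(4.2q)$. This is at least $r(g)/3$, because $r(g)\le g\ln2/q$ and $4.2\ln2<3$.

With more computation outside the base classifier, even the one-time failure probability disappears.

**Theorem 4 (Every key).** *For $\varepsilon,\eta\in(0,1)$, there is an $\eta$-faithful scheme with $m=O(\varepsilon^{-3}q^{-1}\log(nV/\eta))$ views for which certificate (4) holds for every key, base classifier and text in $\mathcal X$. Its running time is $(nV)^{O(1/(\varepsilon q))}\operatorname{poly}(1/\eta)$.*

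The linear dependence on the radius is unavoidable. If a text has distinct tokens and $m$ nonempty views, deleting one token from each view leaves zero overlap.

| Scheme | Radius | Forward passes | Time | Valid keys |
|---|---|---|---|---|
| Theorem 2 | $r(g-2\varepsilon)$ | $O(n\log V)$ | polynomial | probability $1-\alpha$ |
| Theorem 3 | at least $r(g)/3$ | $O(q^{-3}L^5)$ | polynomial | probability $1-\alpha$ |
| Theorem 4 | $r(g-2\varepsilon)$ | $O(q^{-1}\log(nV))$ | $(nV)^{O(1/q)}$ | all |

*Table 1: Certificates for constant $\varepsilon,\eta,\alpha$. Distances strictly below the stated radius are certified.*

## 4 Comparison with fixed masks

The simplest way to make CERT-ED deterministic is to freeze its masks. Call a scheme *oblivious* if the positions retained in each view depend only on the key and the text length.

For one classifier fixed *before* the key, this suffices. Hoeffding's inequality and a union bound make $O(\varepsilon^{-2}n\log V)$ frozen masks estimate a class score to within $\varepsilon$ on every text. That argument does not cover an arbitrary classifier chosen afterwards. Nor does any choice of subexponentially many masks, even if they are coordinated across lengths.

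**Theorem 5 (Oblivious schemes).** *Let $V\ge n$ and $\theta\in(0,1]$. Suppose an oblivious scheme is $(\theta/16)$-faithful and, with probability at least $1/2$, has overlap at least $\theta$ on all pairs in $\mathcal X$ at distance one. Then*

$$\log_2(2m)\ge\frac{\theta\,qn}{8\ln(32/\theta)}.$$

The proof, in Appendix C, uses only the marginal law of each view. At a fixed deletion rate and polynomial vocabulary size $V\ge n$, reading the text therefore reduces the number of passes from exponential in $n$ to logarithmic.

## 5 Related work

### 5.1 Defenses

The deletion mechanism and its overlap bound $p^d$ are due to Huang et al. (2023), and the multi-class radius to Huang et al. (2024). AdaptDel (Huang et al., 2025) varies the rate with the input and still uses Monte Carlo estimation. Abad Rocamora et al. (2025) give deterministic Levenshtein certificates for Lipschitz convolutional networks.

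The closest work in aim is that of Levine and Feizi (2021, 2022), who also round with shared random offsets. Their metrics decompose over fixed coordinates. Hashing tokens by identity, as in TextGuard (Pei et al., 2024), is stable under edits. However, it keeps or drops all copies of a token together, so it does not reproduce independent deletion when tokens repeat.

### 5.2 Hashing and sampling

Our selection stage is MinHash and its bottom-$m$ variant (Broder, 1997). Correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007) achieves agreement $\theta/(2-\theta)$ for distributions with common mass $\theta$, but its standard implementations scale with the size of the sample space. Sparsifying a recurrence by unbiased rounding is familiar from branching particle filters (Crisan et al., 1999). The step we add is to index the rounding by output strings, so that it preserves the edit coupling.

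Order MinHash (Marçais et al., 2019) and SubseqHash (Li et al., 2023) are hashes designed for edit distance, but they do not sample the deletion channel. We know of no earlier polynomial-time sampler with the guarantees of Theorem 1.

Fixing randomness by a union bound follows Newman (1991). The idea of cutting a string consistently into pieces with short descriptions is due to Bhattacharya and Koucký (2023). We use a variant based on substring counts, together with a counting argument of Raskhodnikova et al. (2013).

## 6 Conclusion

Deletion smoothing can be implemented by a fixed list of views that changes little under edits, provided the views depend on the text. After a one-time random choice, this transfers CERT-ED's Levenshtein guarantee, with a small margin loss, to an exactly computable vote over any base classifier. A constant-factor loss in radius makes the number of votes polylogarithmic in the maximum text length, still in polynomial time.

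## 7 Ethical considerations

This work is theoretical and uses no data. A certificate shows that a prediction is stable. It does not show that the prediction is correct.

## 8 Limitations

Our polynomials and constants are large, and we report no experiments. Keys are built for a given maximum length. Faithfulness concerns texts chosen independently of the key, although the certificates also cover texts that depend on it. We recover the general Levenshtein radius, but not CERT-ED's larger radii for restricted edit operations. Finally, we do not obtain a scheme that is valid for every key and also runs in time polynomial in both $n$ and $1/q$.

## A Proofs for Section 3.1

We first use independent real offsets and priorities, and pass to finite keys at the end.

Let $\Gamma=\Sigma\cup\{\#\}$, where $\#$ is a new symbol. Equations (2) and (3), and the search, make sense for inputs in $\Gamma^*$ with outputs still restricted to $\Sigma^*$. Write $N_s(F)=\sum_{z\in F}N_s(z)$. By induction on $|z|$:

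- a positive count $N_s(z)$ requires $z$ to be a subsequence of $s$;
- a string that the uncapped search never queues has count zero at every suffix;
- every count is at most $M+|z|+1$.

**Lemma 6.** *(i) $\mathbb E N_s(z)=MP_s(z)$.*

*(ii) Suppose $x\in\Sigma^*$ is obtained from $w\in\Gamma^*$ by replacing each $\#$ with a token or with nothing. Then $N_w(z)\le N_x(z)$ for every $z$ and every choice of offsets.*

*Proof.* Both parts use induction on $|z|$.

For (i), $B_s(z)$ depends only on the offsets of proper suffixes of $z$. Averaging over $U_z$ gives $\mathbb E N_s(z)=\mathbb E B_s(z)$. Now apply (2).

For (ii), the case $z=\varnothing$ follows from $|w|\ge|x|$. For an output $az$, each position $j$ with $w_j=a$ corresponds injectively to a position $j'\le j$ with $x_{j'}=a$. The suffixes $w_{>j}$ and $x_{>j'}$ again satisfy the hypothesis, so

$$qp^{j-1}N_{w_{>j}}(z)\le qp^{j'-1}N_{x_{>j'}}(z).$$

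Thus $B_w(az)\le B_x(az)$. Adding the same offset and taking floors preserves the inequality. ∎

**Lemma 7.** *Let $h=2n+1$, $T=2Mh^2$, $0<\gamma\le1/2$, and*

$$\beta=2(h+1)\exp\big(-\gamma^2M/(4h^4)\big).$$

*Fix $w\in\Gamma^*$ with $|w|\le2n$, and fix $F\subseteq\Sigma^*$. With probability at least $1-\beta$, the search on $w$ ends within $T$ steps and*

$$|N_w(E)-MP_w(E)|\le\gamma M\qquad\text{for }E\in\{F,\Sigma^*\}.$$

*Proof.* Fix a suffix $s$ of $w$ and a set $E$. Let $X_t$ be the conditional expectation of $N_s(E)$ given the first $t$ steps, held constant after the search ends. This is a martingale with $X_0=MP_s(E)$.

Suppose step $t$ reads $U_z$. This offset influences only strings of the form $yz$. For nonempty $y$, their offsets are still unread, and hence remain independent and uniform.

For $i\ge1$, let $\pi(y,i)$ be the probability that deletion on $s_1\cdots s_i$ retains position $i$ and outputs $y$. Put $\pi(y,0)=\mathbf 1[y=\varnothing]$. Unrolling (3) in expectation gives

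$$X_t-X_{t-1}=\sum_{i=0}^{|s|}\ \sum_{y:\,yz\in E}\pi(y,i)\big(N_{s_{>i}}(z)-B_{s_{>i}}(z)\big).$$

Each rounding error has magnitude below one, and $\sum_y\pi(y,i)\le1$. So $|X_t-X_{t-1}|\le h$, and Azuma's inequality yields

$$\Pr[|X_T-X_0|>\gamma M]\le2\exp\big(-\gamma^2M/(4h^4)\big).$$

Apply this to $(w,F)$ and to $(s,\Sigma^*)$ for each of the at most $h$ suffixes $s$. With probability at least $1-\beta$, none of these martingales deviates by more than $\gamma M$ at time $T$.

On this event, the counts computed for any one suffix during the first $T$ steps sum to at most the corresponding $X_T\le2M$, since all counts are nonnegative. At most $2Mh$ processed strings therefore have a positive count. The number of strings queued so far is at most $1+2Mh(h-1)<T$. Hence the search has ended, and each $X_T$ equals the corresponding $N_s(E)$. ∎

**Proof of Theorem 1.** Set $\gamma=\eta/(12m)$. Choose $M\ge8m^2/\eta$ large enough that

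$$\beta\le\gamma\,2^{-nm}e^{-2m}.$$

A value polynomial in $n,m,1/\eta$ suffices. The cap on the search then makes the running time polynomial.

*(a)* Fix $x$ and a set $\mathcal E$ of $m$-tuples of its subsequences. A *section* of $\mathcal E$ is the set of allowed values of one coordinate when the others are fixed. There are at most $m2^{nm}$ sections. Except with probability $m2^{nm}\beta\le\eta/12$, the conclusion of Lemma 7 holds for $x$ and all of them.

On this event $|A_x|\ge M/2\ge m$, and the distribution $\hat P=N_x/|A_x|$ differs from $P_x$ by at most $2\gamma$ on every section. Replacing one coordinate at a time gives

$$|\hat P^{\otimes m}(\mathcal E)-P_x^{\otimes m}(\mathcal E)|\le2m\gamma=\eta/6.$$

The selection stage samples $A_x$ uniformly without replacement. This differs from sampling with replacement by at most $\binom m2/|A_x|\le\eta/8$ in total variation. The total error is less than $\eta/2$.

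*(b)* Take an optimal alignment of $x$ and $\bar x$. Form $w$ by writing the common token in each matched column and $\#$ in each of the $d$ other columns. Then $|w|\le2n$ and $P_w(\Sigma^*)=p^d$.

Let $C=A_x\cap A_{\bar x}$. Lemma 6 gives $|C|\ge N_w(\Sigma^*)$. Apply Lemma 7 to $x$, $\bar x$ and $w$. Except with probability $3\beta$, both runs finish, both pools have size within $\gamma M$ of $M$, and

$$|C|\ge(p^d-\gamma)M.$$

Condition on such offsets. The first views agree whenever the least-priority element of $A_x\cup A_{\bar x}$ lies in $C$. This has probability at least

$$\frac{p^d-\gamma}{2-p^d+3\gamma}\ge\frac{p^d}{2-p^d}-4\gamma.$$

The total loss is at most $4\gamma+3\beta$.

*(c)* Under the same conditioning, let $K$ and $\bar K$ count the elements of $C$ among the first $k$ selections from the two pools. Both are hypergeometric with mean at least $k(p^d-2\gamma)$. Hoeffding's (1963) inequality for sampling without replacement shows that each falls below $k(p^d-\eta)-tm$ with probability at most

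$$e^{-2t^2m^2/k}\le e^{-2t^2m}.$$

The elements counted by $K$ and by $\bar K$ are initial segments of $C$ in priority order. Therefore $\Delta_k\le k-\min(K,\bar K)$. The event in (c) has probability at most $2e^{-2t^2m}+3\beta$.

*Finite keys.* Each claim involves at most two runs. Together they access the randomness through at most $Q$ comparisons, where $Q$ is polynomial. A comparison is between an offset and a rational threshold, or between two priorities. The joint decision tree has fewer than $2^Q$ internal nodes.

Truncating all variables to $b$ bits changes the outcome at any fixed node with probability at most $2^{-b}$. With $b=Q+\lceil\log_2(1/\beta)\rceil$, the joint output law therefore changes by at most $\beta$.

The two runs read at most $2Q$ variables, whose names have polynomial length. Let the key be a uniform polynomial of degree below $2Q$ over a binary field large enough to encode every name and to supply $b$ bits. Its values at $2Q$ distinct, adaptively chosen points are independent and uniform, so it simulates the truncated variables exactly.

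The extra error $\beta$ fits in all three bounds, since $\beta\le\eta/2$, $4\gamma+4\beta\le\eta$ and $4\beta\le e^{-2m}$. ∎

## B Proofs for Section 3.2

### B.1 Levenshtein distance certificate

**Proof of Theorem 2.** Use Theorem 1 with error $\min(\eta,\varepsilon/2)$, $k=m$ and $t=\varepsilon/2$. There are at most $(V+1)^{2n}$ pairs of texts. Choose $m$ so that

$$3(V+1)^{2n}e^{-\varepsilon^2m/2}\le\alpha.$$

With probability at least $1-\alpha$, every pair at every distance $d$ has overlap at least $p^d-\varepsilon$. Condition (4) says exactly that $p^d-\varepsilon>1-g/2$. Apply (1). ∎

### B.2 Few forward passes

Let $\rho$ be the power of two in $(q/(320L),\,q/(160L)]$, and put

$$D=\lceil\rho^{-1}\ln(160/q)\rceil=O(L^2/q).$$

Call a string *simple* if, for each $\ell\in\{1,2,4,\dots\}$, it has at most $D\ell$ distinct contiguous substrings of length $\ell$. Substrings of simple strings are simple, and simplicity can be tested in polynomial time. The next lemma adapts the argument of Raskhodnikova et al. (2013).

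**Lemma 8.** *There are at most $K_0=((n+1)^2V)^{(4D+4)L}$ simple strings in $\mathcal X$.*

*Proof.* Parse a simple string from left to right. Each phrase is the shortest nonempty prefix of the remainder that has no occurrence starting earlier. If there is no such prefix, the remainder is the final phrase. A phrase is determined by its length, its last token, and a pointer to an earlier occurrence of the rest. It suffices to bound the number of phrases by $(4D+4)L$.

Consider the phrases with length in $(\ell/2,\ell]$, where $\ell$ is a power of two. Discard the first of them, and the at most three lying within the last $2\ell-1$ tokens. This discards the final phrase if it belongs to the class.

For each remaining phrase, starting at position $j$, take the windows of length $2\ell$ starting at $j-i$ for integers $0\le i<\ell/2$. These windows fit in the string and contain the phrase, so each is the leftmost occurrence of its content. Their starting positions are distinct across phrases, and hence so are their contents.

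There are at most $2D\ell$ distinct windows of this length, so the class has at most $4D+4$ phrases. There are at most $L$ classes. ∎

**Proof of Theorem 3.** Put

$$K=(V+1)^4K_0^2,\qquad G=\Big\lceil\frac{120}{q}\ln\frac{2K}{\alpha}\Big\rceil,\qquad J=\Big\lceil\frac{2400}{q}\big(3\ln(n+1)+1\big)\Big\rceil.$$

Since $\ln K=O(L^4/q)$, we have $m=GJ=O(q^{-3}L^5)$. We use the following Chernoff bound. A sum of independent indicators with mean at most $\mu$ exceeds $(1+\delta)\mu$ with probability at most $e^{-\delta^2\mu/3}$, for $0<\delta\le1$.

*The scheme.* A *marking* marks each simple string of length $\ell\in\{1,2,4,\dots\}$, $\ell\le n$, with probability $\rho/\ell$. Marks are $2nL$-wise independent, generated by a random polynomial as in Appendix A. They are thus fully independent on the substrings of any two texts.

A marking cuts a text immediately after every occurrence of a marked string. This gives at most $n+1$ pieces, of which the last may be empty.

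Draw $G$ independent markings. For each $i\le G$, $j\le J$ and $t\le n+1$, draw an independent key for single-view DelHash, with error

$$\eta'=\min\{q^2,\ \eta/(m(n+1))\}.$$

To form view $(i,j)$, cut the text with marking $i$, sample its $t$-th piece with key $(i,j,t)$, and concatenate the samples.

Given the markings, all piece samples are independent. Concatenating independent deletions of the pieces gives a deletion of the text. The scheme is therefore $\eta$-faithful.

*Contexts.* Write a single edit as $x=asb$ and $\bar x=a\bar sb$, where $|s|,|\bar s|\le1$. Let $a^*$ be the shortest non-simple suffix of $a$, or $a$ itself if $a$ is simple. Define the prefix $b^*$ of $b$ in the same way. The *context* of the edit is $(a^*,s,\bar s,b^*)$. Each of $a^*,b^*$ is a simple string extended by at most one token, so there are at most $K$ contexts.

An occurrence of a substring in $x$ or $\bar x$ is *affected* if it lies neither inside $a$ nor inside $b$. A simple affected occurrence lies inside $a^*sb^*$ or $a^*\bar sb^*$. Otherwise it would contain a non-simple $a^*$ or $b^*$.

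Call a marking *good* for the edit if:

1. no affected occurrence is marked; and
2. each of $a^*,b^*$ that is non-simple contains a marked substring.

By the preceding observation, goodness depends only on the context.

Each text has at most $\ell$ affected occurrences of length $\ell$. So the first condition fails with probability at most $2\rho L\le q/80$.

If $a^*$ is non-simple, it has more than $D\ell$ distinct substrings of length $\ell$ for some power of two $\ell$. Removing its first token leaves a simple string with at least $D\ell$ of them. None of these is marked with probability at most $(1-\rho/\ell)^{D\ell}\le q/160$. The same holds for $b^*$. A marking is thus bad with probability at most $q/40$.

By the Chernoff bound and a union bound, except with probability $Ke^{-qG/120}\le\alpha/2$,

$$\text{every context has at most }qG/20\text{ bad markings}. \tag{5}$$

*Views from good markings.* Under a good marking, all cuts come from occurrences inside $a$ or inside $b$. The two texts therefore have the same number of pieces. Corresponding pieces are equal, except for one pair

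$$a^\circ s\,b^\circ\quad\text{and}\quad a^\circ\bar s\,b^\circ$$

at a common index $t$. By the second condition, $a^\circ$ is a suffix of $a^*$ and $b^\circ$ is a prefix of $b^*$.

The triple $(t,|a^\circ|,|b^\circ|)$ can depend on text outside the context. We handle this by allowing all of its at most $(n+1)^3$ values, separately for each marking.

Fix a context and one triple for each $i\le G$. Count the pairs $(i,j)$ for which the key specified by $i$, $j$ and that triple gives different samples on the two specified pieces. This is a sum of $GJ$ independent indicators. By Theorem 1(b), each has mean at most

$$\frac{2q}{1+q}+q^2\le2q.$$

The count exceeds $2.05\,qGJ$ with probability at most $e^{-qGJ/2400}$. Over all contexts and choices of triples, the total probability is at most

$$K(n+1)^{3G}e^{-qGJ/2400}\le Ke^{-G}\le\alpha/2.$$

Together with (5), this shows that with probability at least $1-\alpha$, every single edit changes at most $qGJ/20+2.05\,qGJ=2.1\,qm$ views. Summing along a shortest edit path completes the proof. ∎

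### B.3 Every key

**Proof of Theorem 4.** Let $R=\lceil1/q\rceil$ and $H=\lceil4R/\varepsilon\rceil$. Start with DelHash, using $m\ge4/\varepsilon$ views and error $\min(\eta/2,\varepsilon/4)$.

For a given key, call a pair at distance $d\le R$ *defective* if $\Delta_k>(1-p^d+\varepsilon/2)m$ for some $k$. Let $\delta(x)$ be the distance from $x$ to the nearest member of a defective pair, or infinity if there is none. Keep the first

$$k(x)=\lfloor m\min\{1,\delta(x)/H\}\rfloor$$

views and replace the others by empty strings. Computing $k(x)$ requires inspecting $(nV)^{O(H)}$ pairs, with no calls to the base classifier.

Consider any pair at distance $d\le R$. If it is defective, both lists consist entirely of empty strings and the overlap is one. Otherwise, assume $k(x)\le k(\bar x)$. Since $\min\{\delta,H\}$ is 1-Lipschitz,

$$k(\bar x)-k(x)\le mR/H+1\le\varepsilon m/2.$$

With $\Delta_0=0$, the number of unmatched views is at most

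$$\Delta_{k(x)}(x,\bar x)+k(\bar x)-k(x)\le(1-p^d+\varepsilon)m.$$

Condition (4) forces $p^d>1/2$ and hence $d\le R$. So (1) proves the certificate for every key.

For a fixed $x$, the modification has no effect unless a defective pair has a member within distance $H$. By Theorem 1(c) with $t=\varepsilon/4$, this has probability at most

$$(nV)^{O(H)}\cdot3m\,e^{-\varepsilon^2m/8}.$$

This is at most $\eta/2$ for some $m=O(\varepsilon^{-3}q^{-1}\log(nV/\eta))$, which proves faithfulness. ∎

## C Proof for Section 4

**Proof of Theorem 5.** Let $x$ consist of $n$ distinct tokens, and let $x^{-i}$ be $x$ with token $i$ removed. On these texts, a view determines its mask.

Encode a mask that retains $k$ tokens by its *gap vector* $u=(u_0,\dots,u_k)$. The entries count the deleted tokens before, between and after the retained ones. Let $c(u)$ be the multiplicity of $u$ among the scheme's $2m$ masks for lengths $n-1$ and $n$.

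A text of length $n-1$ has $n$ insertion slots, of which $u_j+1$ belong to gap $j$. Let $j(u,i)$ be the gap containing slot $i$, and let $e_j$ be the $j$-th unit vector. Mask $u$ on $x^{-i}$ gives the same view as mask $u+e_{j(u,i)}$ on $x$. Consequently,

$$m\operatorname{ov}(x,x^{-i})=\sum_u\min\{c(u),c(u+e_{j(u,i)})\}, \tag{6}$$

where $u$ ranges over masks for length $n-1$.

Put $\ell=2\lceil q^{-1}\ln(32/\theta)\rceil$. Call a mask–slot pair *long* if the slot's gap contains more than $\ell$ slots. This requires $\ell/2$ consecutive deletions on one side of the slot. Under independent deletion, its probability is at most $2p^{\ell/2}\le\theta/16$.

By faithfulness, the expected fraction of long pairs is at most $\theta/8$. By Markov's inequality, the fraction is at most $\theta/2$ with probability at least $3/4$. Fix a key with this property that also satisfies the overlap hypothesis.

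Sum (6) over $i$. The total is at least $\theta mn$, and long pairs contribute at most $\theta mn/2$. Every other gap is counted at most $\ell$ times. Hence

$$\sum_{u,j}\min\{c(u),c(u+e_j)\}\ge\frac{\theta mn}{2\ell}. \tag{7}$$

Let $Y$ be the gap vector of a uniformly chosen one of the $2m$ masks. Condition on its dimension. By the chain rule, its entropy is at least the sum of the entropies of each coordinate given all the others.

Once the other coordinates are fixed, only two vectors $u$ and $u+e_j$ are possible, one for each text length. Binary entropy satisfies $H_2(s)\ge2\min(s,1-s)$. This pair therefore contributes at least $\min\{c(u),c(u+e_j)\}/m$ bits. By (7),

$$\log_2(2m)\ge H(Y)\ge\frac{\theta n}{2\ell}\ge\frac{\theta\,qn}{8\ln(32/\theta)}.\qquad∎$$
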